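\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Convergence theory of stigmergic collective learning by chemotactic cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chemotactic cells can store information about their surroundings in a diffusing cue that they both follow and rewrite. Kato and Kobayashi modeled this process as distributed reinforcement learning on a graph. They stated a convergence theorem for linear sensing, assuming separated time scales, slow motility, and a confinement of the population that is not checkable in advance. Here we prove global convergence under a condition on the parameters alone: either the cue diffusion or the reward contrast is small relative to the spectral gap of the graph. The result covers both linear and logarithmic sensing, any motility, and any limiting ratio of the two time scales. It gives an exponential rate for small constant steps. We also prove almost sure convergence for stochastic populations of any finite size, with no condition on the spectral gap. Finally, we construct environments that meet every hypothesis of the earlier theorem and in which the population never settles. That theorem therefore requires an additional hypothesis. The same examples show that our diffusion threshold has the optimal order in the number of edges on expanders with bounded degree ratio.
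\end{abstract}

\maketitle

\section{Introduction}

Many cell populations navigate by chemical gradients of their own making. Amoebae find their way through mazes by breaking down an attractant~\cite{Tweedy}, and neutrophils at a wound release a signal that calls in distant cells~\cite{Lammermann}. Such behavior has long been described by Keller--Segel models~\cite{KS}. Kato and Kobayashi~\cite{KK} gave it a computational meaning. In their theory the cue encodes a value function, and its local production and degradation carry out a distributed form of Z-learning~\cite{Todorov} or G-learning~\cite{Fox}. The two resulting dynamics are called the log-exp and lin-lin couplings.

This interpretation raises the question of whether the learning converges. The closest result is Theorem~1 of Ref.~\cite{KK}, which concerns a deterministic approximation of the lin-lin coupling. A sequel~\cite{KK2} introduces density-dependent rewards and studies pattern selection numerically. Related guarantees exist for mean field Q-learning, both for separated time scales~\cite{Angiuli} and for all constant ratios of learning rates~\cite{An}. The latter analysis updates every entry of the value table at the same rate and assumes a uniform Doeblin condition. Q-learning with time-varying policies has also been analyzed~\cite{Nanda,Singh}, but its fixed point does not depend on where the samples are taken. Cue-mediated learning differs in both respects. Learning stops wherever agents are absent, and diffusion makes the learned value depend on where they are.

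Two problems thus remain. The first is to find conditions for convergence that can be read off from the parameters. Reference~\cite{KK} assumes that a reduced trajectory stays in a prescribed region, and it names the removal of this assumption and the treatment of the log-exp coupling as future work. Its theorem also leaves out comparable time scales and finite populations.

The second is to identify what can prevent convergence. Chemotaxis on graphs is known to form patterns~\cite{Kim}, whereas the criterion of Ref.~\cite{KK} suggests that sufficiently slow agents always settle.

We treat the first problem with a Lyapunov function that remains useful when parts of the graph are almost empty. It yields global convergence for both couplings, in the approximated model (Theorem~\ref{thm:main}) and for finite populations (Theorem~\ref{thm:finite}). For the second problem, we show that arbitrarily slow agents can oscillate forever (Theorem~\ref{thm:osc}). This is a counterexample to Theorem~1 of Ref.~\cite{KK} as stated.

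\section{Model}

\subsection{Formulation of cue-mediated learning by an agent population}

We use the model of Ref.~\cite{KK}. The environment is a finite connected simple graph $(\cS,\cE)$ with $|\cS|\ge2$. Its degrees are $d(s)$, with minimum $d_{\min}$ and maximum $d_{\max}$. Let $Q$ be the simple random walk, $m(s)=d(s)/(2|\cE|)$ its stationary distribution, and $L=\operatorname{diag}(d)(\mathrm{Id}-Q)$ the graph Laplacian. The spectral gap $\lambda\in(0,2]$ is the smallest positive eigenvalue of $\mathrm{Id}-Q$. The intrinsic motility is the lazy walk $p=(1-\sigma)\mathrm{Id}+\sigma Q$, where $\sigma\in[0,1]$. Products and functions of vectors are taken vertex by vertex, and a dot denotes the Euclidean inner product.

Fix a reward $r:\cS\to[0,\infty)$, an inverse control weight $\beta>0$, and a discount factor $\gamma\in(0,1)$. We absorb a factor $\beta$ into the value $V$. The Bellman operator and the policy are then
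\begin{equation}
\cB[V]=\beta r+\log\big(pe^{\gamma V}\big),\qquad
\pi_V(s,s')=\frac{p(s,s')e^{\gamma V(s')}}{(pe^{\gamma V})(s)} .
\end{equation}
The operator $\cB$ is a $\gamma$-contraction in $\|\cdot\|_\infty$, and its fixed point $V^*$ is the optimal value. The cue concentration is $Z=\varphi(V)$, where $\varphi(v)=v$ for the lin-lin coupling and $\varphi(v)=e^v$ for the log-exp coupling. A population with probability distribution $\mu$ changes the cue at the rate
\begin{equation}
\cT[V,\mu]=\mu\,G[V]-DLZ,\qquad G[V]=\varphi(\cB[V])-\varphi(V).
\end{equation}
Here $D\ge0$ measures diffusion relative to modulation. It is written $D'$ in Ref.~\cite{KK}.

For $N$ agents that move independently given the past, the dynamics is
\begin{equation}\label{eq:finite}
s^i_{t+1}\sim\pi_{V_t}(s^i_t,\cdot),\qquad
Z_{t+1}=Z_t+\alpha_t\cT[V_t,\hat\mu_t],\qquad
\hat\mu_t(s)=\frac1N\sum_{i=1}^N\mathbf 1_{s^i_t=s}.
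\end{equation}
With constant $\alpha_t=\alpha$, this is the original model with modulation speed $\alpha/N$ per agent and diffusion coefficient $\alpha D$.

Choose $0\le a<b$ with $a\le\beta r/(1-\gamma)\le b$. For a nonconstant reward we take the extreme values. Let $M\ge\max\{1,b\}$, and put
\begin{equation}
\omega=b-a,\qquad \kappa=2|\cE|D,\qquad
\kappa'=\kappa\,\frac{d_{\max}}{d_{\min}},\qquad
\cK=[a-\omega,b+\omega]^{\cS}.
\end{equation}
We call $\omega$ the reward contrast. \emph{The positive constants $c,C$, and those implicit in $O(\omega)$, depend only on $\gamma$ and $M$.} The constants $c',C'$ may also depend on the graph and on other data held fixed in the argument at hand. All of them may change from line to line.

\subsection{The approximated model and the earlier convergence criterion}

The approximated model replaces the agents by their distribution:
\begin{gather}
\mu_{t+1}=\mu_t+\tau_t\cP[V_t,\mu_t],\qquad
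Z_{t+1}=Z_t+\alpha_t\cT[V_t,\mu_t],\qquad \tau_t=\varepsilon^p\rho_t,\label{eq:approx}\\
\cP[V,\mu](s)=\sum_{s'\sim s}\left(\frac{\mu(s')}{d(s')}e^{\gamma(V(s)-V(s'))}-\frac{\mu(s)}{d(s)}e^{\gamma(V(s')-V(s))}\right).
\end{gather}
Here $\varepsilon^p>0$ is the motility, and the time unit $\Delta t$ of Ref.~\cite{KK} is absorbed into the steps $\rho_t,\alpha_t$. That work ties $\sigma$ to $\varepsilon^p\Delta t$. Our statements hold with or without this tie.

Define two probability distributions by
\begin{equation}
\mu_V\propto m\,e^{2\gamma V},\qquad \nu_V\propto m\,e^{\gamma V}\big(pe^{\gamma V}\big).
\end{equation}
The jump rates in $\cP$ are reversible with respect to $\mu_V$, and $\pi_V$ is reversible with respect to $\nu_V$. An equilibrium of Eq.~\eqref{eq:approx} is therefore a pair $(V,\mu_V)$ with $\cT[V,\mu_V]=0$.

Let $[a_0,b_0]$ be the smallest interval containing $[a,b]$ and the values of $V_0$. We call the steps \emph{admissible} if
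\begin{equation}\label{eq:adm}
0<\alpha_t\le\frac1{1+Dd_{\max}},\qquad
0<\tau_t\le\tfrac12e^{-\gamma(b_0-a_0)},\qquad
\sum_t\alpha_t=\sum_t\tau_t=\infty .
\end{equation}
The upper bounds keep the weights in each update nonnegative. For Eq.~\eqref{eq:finite}, only the conditions on $\alpha_t$ apply.

For $\mu>0$, let $V[\mu]$ be the unique zero of $\cT[\cdot,\mu]$ (Proposition~\ref{prop:frozen}). Theorem~1 of Ref.~\cite{KK} asserts that the lin-lin iteration~\eqref{eq:approx} converges under three hypotheses:
\begin{itemize}
\item[(H1)] The steps $\rho_t,\alpha_t$ are square summable but not summable, and $\rho_t/\alpha_t\to0$.
\item[(H2)] For some $\delta>0$, the solution of $\dot\mu=\varepsilon^p\cP[V[\mu],\mu]$ obeys $\delta\le\mu(s)\le1-Dd_{\max}$ at all times.
\item[(H3)] $\displaystyle 2|\cS|\varepsilon^p\Big(e^{2\gamma b}+\frac{(1-\gamma)\delta+2Dd_{\max}}{\gamma(1-\gamma)^2\delta^2}\,(\gamma b)^2e^{-\gamma a}\Big)<1$.
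\end{itemize}

\section{Convergence analysis}

\subsection{Global convergence without time-scale separation}

\begin{theorem}\label{thm:main}
There is $c_*=c_*(\gamma,M)>0$ with the following property. Consider either coupling on any connected graph, with any $\sigma\in[0,1]$ and $\varepsilon^p>0$. Suppose that
\begin{equation}\label{eq:cond}
\text{\rm(i)}\ \ \kappa'\le c_*\lambda\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \omega^2\le c_*\lambda .
\end{equation}
Then Eq.~\eqref{eq:approx} has exactly one equilibrium $(\bar V,\bar\mu)$, and
\begin{equation}\label{eq:bias}
\|\bar V-V^*\|_\infty\le C\omega\min\{1,\kappa\}.
\end{equation}
The following statements hold for every initial state and all admissible steps.
\begin{itemize}
\item[\rm(a)] If $\alpha_t,\tau_t\to0$ and $\tau_t/\alpha_t$ has a limit in $[0,\infty]$, then $(V_t,\mu_t)\to(\bar V,\bar\mu)$.
\item[\rm(b)] There is $\alpha_*>0$, independent of the initial state, such that constant steps $\alpha,\tau\le\alpha_*$ of any ratio give, as $t\to\infty$,
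\[
\|V_t-\bar V\|_\infty+\|\mu_t-\bar\mu\|_1=O\big(e^{-c\lambda m_{\min}\min\{\alpha,\tau\}\,t}\big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. None of (H1)--(H3) is required. All agents may start at one vertex, and they may move much faster than the cue changes, much slower, or at a comparable speed. Condition~(i) admits any reward once diffusion is weak enough, and condition~(ii) admits any $D$. The error bound~\eqref{eq:bias}, unlike its counterpart in Ref.~\cite{KK}, contains no unknown confinement parameter.

The Lyapunov function is a weighted sum of a population error and a value error. The idea of letting the weight depend on the ratio of learning rates is due to An \emph{et al.}~\cite{An}. Our population error is the relative entropy. Our value error is a nonlinear analog of the mixed $L^2$ and Dirichlet norm that Ollivier~\cite{Ollivier} associated with temporal difference learning on reversible chains. In the absence of diffusion, it does not increase along the cue flow, wherever the agents are. The key estimate, Lemma~\ref{lem:transfer}, controls errors inherited from almost empty vertices by the entropy dissipation of the population.

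\subsection{Convergence of a finite population}

\begin{theorem}\label{thm:finite}
There is $c_{**}=c_{**}(\gamma,M)>0$ with the following property. Consider either coupling with $\sigma>0$, and suppose that $\min\{\kappa',\omega\}\le c_{**}$. Then $\cT[V,\nu_V]=0$ has exactly one solution $\hat V$, and $\hat V$ satisfies the bound~\eqref{eq:bias}. For every $N\ge1$, the dynamics~\eqref{eq:finite} with admissible steps has the following properties.
\begin{itemize}
\item[\rm(a)] If $\alpha_t$ is nonincreasing and square summable, then $V_t\to\hat V$ almost surely from every initial state.
\item[\rm(b)] If $\alpha_t=\alpha$ and $V_0\in\cK$, then $E\|V_t-\hat V\|_\infty^2\le C'(e^{-cm_{\min}\alpha t}+\alpha)$, with $C'$ independent of $N$, $\alpha$ and $t$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. This result uses the exact policy and involves no large-population limit. The spectral gap does not appear in its hypothesis because the agents mix before the cue changes appreciably.

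\subsection{Sustained oscillation and its consequence}

We now show that a restriction such as~\eqref{eq:cond} cannot be omitted. Take the complete bipartite graph with sides $\cS_1$ and $\cS_2\cup\cS_3$, where $|\cS_1|=|\cS_3|=k\ge2$ and $|\cS_2|=kn$. Use the lin-lin coupling with
\begin{equation}\label{eq:example}
\beta=\gamma=\tfrac12,\qquad
r|_{\cS_1}=8,\quad r|_{\cS_2}=0,\quad r|_{\cS_3}=3\log n,\qquad
D=\frac{n^{-5/2}}{2k^2}.
\end{equation}

\begin{theorem}\label{thm:osc}
There is $n_0$ such that the following holds for all $n\ge n_0$ and $k\ge2$. Let $\mu_0$ be uniform, let $Z_0=0$, and fix any steps $\rho_t,\alpha_t\in(0,\frac12]$ satisfying {\rm(H1)}. For all sufficiently small $\varepsilon^p>0$ and $\sigma\ge0$, the steps are admissible and {\rm(H2)} and {\rm(H3)} hold, but the sequence $\mu_t$ generated by Eq.~\eqref{eq:approx} does not converge.
\end{theorem}

The proof is in Appendix~\ref{app:osc}. The class $\cS_3$ acts as a reservoir. Agents at $\cS_1$ produce the cue and quickly recruit others from the reservoir. The recruits then drift to $\cS_2$, where they degrade the cue, and this delayed negative feedback destabilizes the equilibrium.

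The gap in the earlier argument is in Proposition~4 of Ref.~\cite{KK}, which infers global stability of a vector field from its Lipschitz constant being less than one. Multiplying the field by a small $\varepsilon^p$ achieves that bound without changing any orbit.

The examples also limit how far condition~(i) can be relaxed. They have $\lambda=1$, $d_{\max}/d_{\min}=n+1$ and $\kappa=(n+1)n^{-5/2}$, all independent of $k$. Fixing $n$ and letting $k\to\infty$ shows that the order $D\asymp1/|\cE|$ in Theorem~\ref{thm:main} is optimal for graphs with bounded degree ratio and spectral gap bounded below. Varying $n$ gives $c_*(\frac12,3\log n)<(n+1)^2n^{-5/2}$, so an exponential loss in $M$ is also unavoidable.

\section{Summary and Discussion}

We proved that cue-mediated learning converges globally, for both couplings, when diffusion or reward contrast is weak. The conclusion holds for every limiting ratio of time scales and extends to finite stochastic populations. Slow motility alone does not guarantee convergence.

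Our constants are independent of the graph and can be computed from the proofs, but they are conservative. For $\sigma$ of order one, Lemma~\ref{lem:transfer} introduces an iterated exponential into $c_*$. This loss is absent when $\sigma$ is small, as well as under condition~(ii) and in Theorem~\ref{thm:finite}. We do not claim to certify the parameter values simulated in Ref.~\cite{KK}. We also do not know whether the factors $\lambda$ and $d_{\max}/d_{\min}$ in~\eqref{eq:cond} are necessary, or whether the log-exp coupling can oscillate.

\appendix

\section{Boundedness of the dynamics}\label{app:bound}

This appendix uses no smallness condition. Let $S_{\mu,\alpha}(V)=\varphi^{-1}(Z+\alpha\cT[V,\mu])$ for $0<\alpha\le(1+Dd_{\max})^{-1}$. The expression
\begin{equation}\label{eq:convex}
(Z+\alpha\cT)(s)=\big(1-\alpha\mu(s)-\alpha Dd(s)\big)Z(s)+\alpha D\sum_{s'\sim s}Z(s')+\alpha\mu(s)\varphi(\cB[V](s))
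\end{equation}
is a convex combination, and
\begin{equation}\label{eq:Bbound}
(1-\gamma)a+\gamma\min V\le\cB[V]\le(1-\gamma)b+\gamma\max V .
\end{equation}
Hence $S_{\mu,\alpha}$ preserves order and maps $[a',b']^\cS$ into itself whenever $[a',b']\supset[a,b]$.

\begin{proposition}\label{prop:bound}
Put $q=e^{\gamma(b_0-a_0)}$ and $\delta(q)=\big(e^{-4q}/(qd_{\max})\big)^{|\cS|}$. For admissible steps, Eq.~\eqref{eq:approx} gives $V_t\in[a_0,b_0]^\cS$ and $\mu_t\ge\delta(q)\mu_0$ for all $t$. For all large $t$, the state $(V_t,\mu_t)$ lies in
\[
\Omega=\cK\times\{\mu:\mu\ge\delta(e^{3\gamma\omega})\}.
\]
\end{proposition}

\begin{proof}
The bound on $V_t$ was just shown. In step $t$, mass stays put with probability at least $1-q\tau_t\ge e^{-2q\tau_t}$. It crosses any given incident edge with probability at least $\tau_t/(qd_{\max})$. Consider a block of consecutive steps with $\sum\tau_t\in[1,2]$. Counting paths with at most one jump shows that the diagonal and edge entries of its transition matrix are at least $e^{-4q}/(qd_{\max})$.

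If $\sum_{j<t}\tau_j\ge2|\cS|$, the steps immediately before $t$ can be cut into $|\cS|$ such blocks, and connectivity gives $\mu_t\ge\delta(q)$. Otherwise $\mu_t\ge e^{-4q|\cS|}\mu_0\ge\delta(q)\mu_0$.

Let $b_t=\max\{b,\max V_t\}$ and $\Theta(x)=\varphi(x)-\varphi((1-\gamma)b+\gamma x)$, which is positive for $x>b$. For large $t$, Eqs.~\eqref{eq:convex} and \eqref{eq:Bbound} give
\[
\varphi(b_{t+1})\le\varphi(b_t)-\alpha_t\delta(q)\Theta(b_t).
\]
Thus $b_t\to b$, and likewise $\min\{a,\min V_t\}\to a$. So $V_t$ enters $\cK$ and stays there. Restarting the argument at that time, with $q\le e^{3\gamma\omega}$, gives the last claim.
\end{proof}

\begin{proposition}\label{prop:frozen}
Fix $\delta>0$. There is $c'>0$ such that $S_{\mu,\alpha}$ is a $(1-c'\alpha)$-contraction of $(\cK,\|\cdot\|_\infty)$ for all $\mu\ge\delta$. The map $\cT[\cdot,\mu]$ has a unique zero $V[\mu]$. This zero lies in $[a,b]^\cS$ and is Lipschitz on $\{\mu\ge\delta\}$.
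\end{proposition}

\begin{proof}
Write $S=S_{\mu,\alpha}$ and $x=\|V-V'\|_\infty\le3\omega$. Then $S(V)\le S(V'+x)$ and $\cB[V'+x]=\cB[V']+\gamma x$. For the lin-lin coupling,
\[
S(V'+x)=S(V')+x-\alpha\mu(1-\gamma)x .
\]
For the log-exp coupling,
\[
e^{S(V'+x)}=e^{S(V')+x}\Big(1-\alpha\mu\big(1-e^{-(1-\gamma)x}\big)e^{\cB[V']-S(V')}\Big).
\]
In both cases $S(V)-S(V')\le(1-c'\alpha)x$. Exchanging $V$ and $V'$ proves the contraction.

If $\cT[V,\mu]=0$, then at a maximum of $V$ we have $LZ\ge0$ and hence $\cB[V]\ge V$. By Eq.~\eqref{eq:Bbound}, $\max V\le b$, and similarly $\min V\ge a$. The only zero is therefore the fixed point of $S$ in $\cK$. It is Lipschitz in $\mu$ because $S$ is Lipschitz in $\mu$ and contracts uniformly.
\end{proof}

\section{Proof of the convergence of the approximated model}\label{app:main}

\subsection{Reference equilibrium and basic estimates}

Apply Brouwer's theorem on $[a,b]^\cS$ to $V\mapsto S_{\mu_V,\alpha}(V)$ or to $V\mapsto S_{\nu_V,\alpha}(V)$. This gives a pair with $\cT[\bar V,\bar\mu]=0$, where $\bar\mu=\mu_{\bar V}$ or $\bar\mu=\nu_{\bar V}$, respectively. Fix such a pair. Everything up to and including Proposition~\ref{prop:W} holds for either choice.

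For $V\in\cK$, the ratios $\mu_V/m$, $\nu_V/m$ and $\pi_V/p$ (where $p>0$) are $e^{O(\omega)}$, and $|G[V]|\le C\omega$. Set $\bar G=G[\bar V]$ and $\bar g=\cB[\bar V]-\bar V$. Since $\bar G=DL\bar Z/\bar\mu$ and $Dd(s)=\kappa m(s)$,
\begin{equation}\label{eq:gbar}
|\bar g|\le C|\bar G|\le C\omega\min\{1,\kappa\}.
\end{equation}
Together with $\|\bar V-V^*\|_\infty\le\|\bar g\|_\infty/(1-\gamma)$, this proves Eq.~\eqref{eq:bias}.

From now on $V\in\cK$, and $\mu>0$ is a probability distribution. Write $\|f\|^2=\sum mf^2$ and $\iota(x,y)=(x-y)\log(x/y)$. Define
\begin{gather*}
w=V-\bar V,\qquad g=\cB[V]-\cB[\bar V]-w,\qquad \eta=\mu/\bar\mu,\\
h=\|\sqrt\eta-1\|,\qquad Y=\sum m\eta g^2,\qquad
I=\frac1{2|\cE|}\sum_{\{s,s'\}\in\cE}\iota(\eta(s),\eta(s')).
\end{gather*}
We have $|w|,|g|\le C\omega$. Expanding $\eta=(1+(\sqrt\eta-1))^2$ and $1=(\sqrt\eta-(\sqrt\eta-1))^2$ gives, for $f\in\{w,g\}$,
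\begin{gather}
\sum m|\eta-1||f|\le2h\|f\|+C\omega h^2,\label{eq:E1}\\
\sum m\eta f^2\le2\|f\|^2+C\omega^2h^2,\qquad
\|f\|^2\le2\sum m\eta f^2+C\omega^2h^2.\label{eq:E2}
\end{gather}
We also use the standard inequality $4(\sqrt x-\sqrt y)^2\le\iota(x,y)$~\cite{DSC}. Because $\sum\bar\mu\eta=1$, we have $\sum\bar\mu(\sqrt\eta-1)^2\le2\operatorname{Var}_{\bar\mu}\sqrt\eta\le C\operatorname{Var}_m\sqrt\eta$. The Poincar\'e inequality for $Q$ then yields
\begin{equation}\label{eq:poincare}
I\ge c\lambda h^2 .
\end{equation}

The next lemma compares the value error $w$ with the Bellman residual $g$. It needs no lower bound on $\eta$.

\begin{lemma}\label{lem:transfer}
For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, $\gamma$ and $M$, such that
\begin{equation}\label{eq:transfer}
\sum m\eta w^2\le\epsilon I+C_\epsilon Y .
\end{equation}
Moreover,
\begin{equation}\label{eq:wg}
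\|w\|^2\le C\|g\|^2\le C(Y+h^2).
\end{equation}
\end{lemma}

\begin{proof}
The function $\cB[\cdot](s)$ is convex with gradient $\gamma\pi_V(s,\cdot)$. Hence $\gamma\pi_{\bar V}w\le w+g\le\gamma\pi_Vw$. Iterating these bounds and applying Jensen's inequality gives, for the positive and negative parts of $w$,
\[
w_+^2\le\frac1{1-\gamma}\sum_{j\ge0}\gamma^j\pi_V^j(g^2),\qquad
w_-^2\le\frac1{1-\gamma}\sum_{j\ge0}\gamma^j\pi_{\bar V}^j(g^2).
\]
We treat $w_+$. The argument for $w_-$ is the same with $\pi_{\bar V}$.

Let $(X_j)$ be the stationary chain with kernel $\pi_V$ and law $\nu_V$. Put $\eta_j=\eta(X_j)$ and $A_j=E[\eta_0g(X_j)^2]$. Then
\[
\sum m\eta w_+^2\le C\sum_j\gamma^jA_j,\qquad A_0\le CY,\qquad E\,\iota(\eta_0,\eta_1)\le C\sigma I .
\]
We bound $A_j$ in two ways. First,
$\eta_0\le2\eta_j+2j\sum_{i=1}^j(\sqrt{\eta_i}-\sqrt{\eta_{i-1}})^2$.
Stationarity and the boundedness of $g$ give
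\begin{equation}\label{eq:A1}
A_j\le2A_0+Cj^2\sigma I .
\end{equation}
Second, $x\le e^\ell y+\iota(x,y)/\ell$ for all $x,y,\ell>0$. Indeed, if $x>e^\ell y$, then $\iota(x,y)/\ell\ge x-y$. Taking $(x,y)=(\eta_0,\eta_1)$ and using stationarity gives
\begin{equation}\label{eq:A2}
A_j\le e^\ell A_{j-1}+CI/\ell\qquad(j\ge1,\ \ell>0).
\end{equation}
It follows by induction that, for every $j$ and $\epsilon'>0$, we have $A_j\le C_{j,\epsilon'}A_0+\epsilon'I$ with a constant depending only on $j,\epsilon',\gamma,M$. For the induction step, choose $\ell=2C/\epsilon'$ in Eq.~\eqref{eq:A2} and use the claim for $j-1$ with tolerance $e^{-\ell}\epsilon'/2$.

Now choose $R$ so that $\sum_{j>R}\gamma^jj^2\le\epsilon'$. Use Eq.~\eqref{eq:A1} for $j>R$ and the inductive bound for $j\le R$. The resulting coefficient of $I$ is at most $C\epsilon'$, which proves Eq.~\eqref{eq:transfer}. If $\sigma\le c\epsilon$, Eq.~\eqref{eq:A1} alone suffices.

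For $\eta=1$ we have $A_j=A_0$, which gives $\|w\|^2\le C\|g\|^2$. The remaining inequality follows from Eq.~\eqref{eq:E2}.
\end{proof}

\subsection{Dissipation by cue modulation}

Gradients of functions of the cue are taken with respect to $Z$. Let
$\psi(x)=\frac\gamma{1+\gamma}(e^{(1+\gamma)x}-1)-\frac12(e^{2\gamma x}-1)$, and define
\begin{equation}
U=\frac1{m_{\min}}\Big[\sum_s\nu_{\bar V}(s)\psi(w(s))+\frac14\sum_{s,s'}\nu_{\bar V}(s)\pi_{\bar V}(s,s')\big(e^{\gamma w(s)}-e^{\gamma w(s')}\big)^2\Big].
\end{equation}
Also let $W=\frac12\sum_s(Z(s)-\bar Z(s))^2$. Since $\psi(0)=0$ and $\psi'(x)=\gamma e^{2\gamma x}(e^{(1-\gamma)x}-1)$, the value $\psi(w)$ lies between $cw^2$ and $Cw^2$. Therefore
\begin{equation}\label{eq:equiv}
c\|w\|^2\le U,\,W\le C\|w\|^2/m_{\min}.
\end{equation}

\begin{proposition}\label{prop:U}
$\nabla U\cdot\cT[V,\mu]\le-cY+C\kappa'(Y+h^2)$.
\end{proposition}

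\begin{proof}
By reversibility and the identity $\pi_{\bar V}e^{\gamma w}=e^{w+g}$,
\[
m_{\min}\frac{\partial U}{\partial w}
=\gamma\nu_{\bar V}e^{\gamma w}\big(e^w-\pi_{\bar V}e^{\gamma w}\big)
=\gamma\nu_{\bar V}e^{(1+\gamma)w}(1-e^g).
\]
Hence $\nabla U=-(m/m_{\min})\chi_1g$ for a vector $\chi_1$ with entries in $[c,C]$.

Subtracting $\cT[\bar V,\bar\mu]=0$ gives
\[
\cT[V,\mu]=\mu(G[V]-\bar G)+(\mu-\bar\mu)\bar G-\kappa m(\mathrm{Id}-Q)(Z-\bar Z).
\]
Here
\begin{equation}\label{eq:Gdiff}
G[V]-\bar G=
\begin{cases}
g&\text{(lin-lin)},\\
e^{V+\bar g}(e^g-1)+(e^w-1)\bar G&\text{(log-exp)}.
\end{cases}
\end{equation}
Use Eq.~\eqref{eq:gbar} and $\eta|w|\le|w|+C|\eta-1|$. For some $\chi_2$ with entries in $[c,C]$, we obtain
\[
\big|\cT[V,\mu]-m\eta\chi_2g\big|\le C\kappa m\big(|\eta-1|+|w|+Q|w|\big).
\]
Since $1\le m/m_{\min}\le d_{\max}/d_{\min}$,
\[
\nabla U\cdot\cT\le-cY+C\kappa'\sum m|g|\big(|\eta-1|+|w|+Q|w|\big).
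\]
The last sum is at most $C(Y+h^2)$ by Eqs.~\eqref{eq:E1} and \eqref{eq:wg}, because $Q$ does not increase $\|\cdot\|$.
\end{proof}

\begin{proposition}\label{prop:W}
There is $c>0$ such that, if $\omega\le c$, then $\nabla W\cdot\cT[V,\mu]\le-c\|w\|^2+C\omega^2h^2$ for every $D\ge0$.
\end{proposition}

\begin{proof}
The matrix $L$ is positive semidefinite, so
\[
\nabla W\cdot\cT\le\sum\bar\mu(Z-\bar Z)(G[V]-\bar G)+\sum(\mu-\bar\mu)(Z-\bar Z)G[V].
\]
We have $\bar\mu=m(1+O(\omega))$ and $Z-\bar Z=\varphi'(a)w(1+O(\omega))$. Also,
\[
w+g=\gamma\int_0^1\pi_{\bar V+xw}\,w\,dx=\gamma pw+O(\omega)\,p|w| .
\]
By Eq.~\eqref{eq:Gdiff}, $G[V]-\bar G=\varphi'(a)(\gamma pw-w)+O(\omega)(|w|+p|w|)$. As $p$ does not increase $\|\cdot\|$, the first sum is at most $-\big((1-\gamma)\varphi'(a)^2-C\omega\big)\|w\|^2$. By Eq.~\eqref{eq:E1}, the second is at most $C\omega h\|w\|+C\omega^2h^2$. Young's inequality finishes the proof.
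\end{proof}

\subsection{Dissipation by agents' motility}

For the rest of this appendix, take $\bar\mu=\mu_{\bar V}$ and let $H(\mu)=\sum\mu\log(\mu/\bar\mu)$.

\begin{proposition}\label{prop:H}
$\nabla H\cdot\cP[V,\mu]\le-cI+C\sum m\eta w^2$.
\end{proposition}

\begin{proof}
The conductance $\Lambda(s,s')=\bar\mu(s)e^{\gamma(\bar V(s')-\bar V(s))}/d(s)$ is symmetric and lies between $c/|\cE|$ and $C/|\cE|$. Orient each edge so that $\eta:=\eta(s)\ge\eta':=\eta(s')$. Put $x=\gamma(w(s')-w(s))$ and $y=\log(\eta/\eta')$. The edge contributes $\Lambda(s,s')$ times
\[
-(\eta e^x-\eta'e^{-x})y=-e^x(\eta-\eta')y-2\eta'y\sinh x .
\]
Young's inequality and $\eta'y\le\eta-\eta'$ give
\[
2\eta'y|\sinh x|\le\tfrac12e^x(\eta-\eta')y+2\eta'e^{-x}\sinh^2x .
\]
The last term is at most $C\eta'x^2\le C\big(\eta w(s)^2+\eta'w(s')^2\big)$. Summing over edges proves the claim.
\end{proof}

\begin{proposition}\label{prop:diss}
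If $c_*$ is small enough and~\eqref{eq:cond} holds, there is a positive multiple $\Psi$ of $U$ or of $W$ such that, for all $V\in\cK$ and $\mu>0$,
\begin{equation}\label{eq:diss}
\nabla H\cdot\cP+\nabla\Psi\cdot\cT\le-c_0(H+\Psi),\qquad c_0=c\lambda m_{\min}.
\end{equation}
\end{proposition}

\begin{proof}
In case~(i), combine Proposition~\ref{prop:H} with Eq.~\eqref{eq:transfer}, choosing $\epsilon$ so that half of the term $-cI$ remains. With Eq.~\eqref{eq:poincare}, this gives $\nabla H\cdot\cP\le-c\lambda h^2+CY$. Take $\Psi=AU$ with $A=A(\gamma,M)$ large. By Proposition~\ref{prop:U}, the left side of Eq.~\eqref{eq:diss} is at most
\[
-c\lambda h^2-Y+C\kappa'(Y+h^2).
\]
For small $c_*$, this is at most $-c\lambda(h^2+\|w\|^2)$ by Eq.~\eqref{eq:wg} and $\lambda\le2$.

In case~(ii), $\omega^2\le2c_*$, so Proposition~\ref{prop:W} applies. Proposition~\ref{prop:H} and Eqs.~\eqref{eq:E2} and \eqref{eq:poincare} give
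\[
\nabla H\cdot\cP\le-c\lambda h^2+C\|w\|^2+C\omega^2h^2 .
\]
Taking $\Psi=AW$ with $A$ large, and then $c_*$ small, again bounds the left side by $-c\lambda(h^2+\|w\|^2)$.

Finally, $\eta\le C/m_{\min}$ implies $H\le\sum\bar\mu(\eta-1)^2\le Ch^2/m_{\min}$. Equation~\eqref{eq:equiv} gives the corresponding bound for $\Psi$.
\end{proof}

\subsection{Convergence of the iteration}

We repeatedly use the following elementary fact:
\begin{equation}\label{eq:fact}
x_{t+1}\le(1-e_t)x_t+o(e_t),\quad 0\le e_t\le1,\quad\sum_te_t=\infty
\quad\Longrightarrow\quad\limsup_tx_t\le0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every equilibrium has $\mu>0$, and Proposition~\ref{prop:frozen} gives $V\in[a,b]^\cS$. Equation~\eqref{eq:diss} then forces $H=\Psi=0$, which proves uniqueness.

By Proposition~\ref{prop:bound}, we may start at a time after which the state stays in $\Omega$. This set is compact and convex in the variables $(Z,\mu)$, and all our functions are smooth on it. By Pinsker's inequality and Eq.~\eqref{eq:equiv}, the squared distance to the equilibrium is at most $C'(H+\Psi)$. The vectors $\cP$, $\cT$ and $\log\eta$ vanish at the equilibrium, and $\nabla H\cdot\cP=\log\eta\cdot\cP$. Taylor's theorem therefore gives
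\begin{equation}\label{eq:taylor}
\begin{aligned}
H_{t+1}&\le H_t+\tau_t\nabla H\cdot\cP+C'\tau_t^2(H_t+\Psi_t),\\
\Psi_{t+1}&\le\Psi_t+\alpha_t\nabla\Psi\cdot\cT+C'\alpha_t^2(H_t+\Psi_t),
\end{aligned}
\qquad |\nabla H\cdot\cP|\le C'(H_t+\Psi_t).
\end{equation}

\emph{Constant steps.} Let $F_t=H_t/\tau+\Psi_t/\alpha$. If $C'(\tau+\alpha)\le c_0/2$, then
\[
F_{t+1}\le F_t-\tfrac12c_0(H_t+\Psi_t)\le\big(1-\tfrac12c_0\min\{\alpha,\tau\}\big)F_t .
\]
This proves~(b).

\emph{The case $\tau_t/\alpha_t\to\theta\in(0,\infty)$.} Let $F_t=H_t+\theta\Psi_t$. Since $\tau_t=\theta\alpha_t+o(\alpha_t)$, Eqs.~\eqref{eq:diss} and \eqref{eq:taylor} give $F_{t+1}\le(1-c'\alpha_t)F_t$ for large $t$. Hence $F_t\to0$.

\emph{The case $\tau_t/\alpha_t\to0$.} Let $x_t=\|V_t-V[\mu_t]\|_\infty$. Proposition~\ref{prop:frozen} gives $x_{t+1}\le(1-c'\alpha_t)x_t+C'\tau_t$. Thus $x_t\to0$ and $\cT[V_t,\mu_t]\to0$. Equations~\eqref{eq:diss} and \eqref{eq:taylor} now give $H_{t+1}\le(1-c_0\tau_t)H_t+o(\tau_t)$. So $\mu_t\to\bar\mu$ and $V_t\to V[\bar\mu]=\bar V$.

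\emph{The case $\tau_t/\alpha_t\to\infty$.} Let $x_t$ be the norm of $\mu_t/\mu_{V_t}-1$ in $L^2(\mu_{V_t})$. On $\Omega$, this norm is a Lipschitz function of $V_t$. The transition matrix of step $t$ is reversible with respect to $\mu_{V_t}$, has diagonal at least $\frac12$, and has edge entries at least $c'\tau_t$. Its nontrivial eigenvalues therefore lie in $[0,1-c'\tau_t]$. Hence $x_{t+1}\le(1-c'\tau_t)x_t+C'\alpha_t$, so $x_t\to0$ and $\cP[V_t,\mu_t]\to0$. It follows that $\Psi_{t+1}\le(1-c_0\alpha_t)\Psi_t+o(\alpha_t)$. Thus $V_t\to\bar V$ and $\mu_t\to\bar\mu$.
\end{proof}

\section{Proof of the convergence of a finite population}\label{app:finite}

\subsection{Mean dynamics}

Use the reference pair with $\bar\mu=\nu_{\bar V}$, and put $\hat V=\bar V$. For $V\in\cK$ and $\mu=\nu_V$, we have $\eta=e^f/\sum\bar\mu e^f$ with $f=(1+\gamma)w+g$. Since $|f|\le C$ and $|g|\le|w|+Cp|w|$, we get $\eta\ge c$ and $h\le C\|f\|\le C\|w\|$. Equation~\eqref{eq:wg} then gives $Y\ge c\|g\|^2\ge c\|w\|^2$.

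Take $\Psi=U$ if $\kappa'\le c_{**}$, and $\Psi=W$ otherwise. For small $c_{**}$, Proposition~\ref{prop:U} or \ref{prop:W} yields
\begin{equation}\label{eq:mean}
\nabla\Psi\cdot\cT[V,\nu_V]\le-c\|w\|^2\le-cm_{\min}\Psi\qquad(V\in\cK).
\end{equation}
Every zero of $\cT[V,\nu_V]$ lies in $\cK$ by Proposition~\ref{prop:frozen}, so $\hat V$ is the only one.

\subsection{Fluctuations of the empirical distribution}

We use the Poisson equation method of stochastic approximation~\cite{BMP}. Let $\Phi(V)\in\mathbb R^\cS$ be smooth. Since $\sigma>0$, the kernel $\pi_V$ is irreducible. Hence
\[
u_V=(\mathrm{Id}-\pi_V+\mathbf 1\nu_V^{\top})^{-1}\Phi(V)
\]
is well defined and smooth in $V$. It solves $(\mathrm{Id}-\pi_V)u_V=\Phi(V)-(\nu_V\cdot\Phi(V))\mathbf 1$.

Put $R_t=u_{V_t}\cdot\hat\mu_t$ and $\xi_{t+1}=u_{V_t}\cdot\hat\mu_{t+1}-(\pi_{V_t}u_{V_t})\cdot\hat\mu_t$. The iterates stay in $[a_0,b_0]^\cS$, and $V_{t+1}-V_t=O(\alpha_t)$. Therefore
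\begin{equation}\label{eq:poisson}
\Phi(V_t)\cdot(\hat\mu_t-\nu_{V_t})=R_t-R_{t+1}+\xi_{t+1}+O(\alpha_t).
\end{equation}
Here $R_t$ is bounded and $\xi_{t+1}$ is a bounded martingale difference. All bounds are independent of $N$. For the steps in part~(a), summation by parts and the $L^2$ martingale convergence theorem show that
\begin{equation}\label{eq:series}
\sum_t\alpha_t\Phi(V_t)\cdot(\hat\mu_t-\nu_{V_t})\quad\text{converges almost surely.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For~(a), we first show that $V_t$ enters $\cK$. Cut time into consecutive blocks $[t_1,t_2)$ with $\sum\alpha_t\in[1,2]$. Apply Eq.~\eqref{eq:series} with $\Phi$ equal to each coordinate vector. Almost surely, every sufficiently late block has $\sum\alpha_t\hat\mu_t(s)\ge c'$ for all $s$.

Use $b_t$ and $\Theta$ from the proof of Proposition~\ref{prop:bound}. Within a block, $y_t=\varphi(b_{t_1})-Z_t$ is nonnegative, and Eq.~\eqref{eq:convex} gives
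\[
y_{t+1}\ge\big(1-\alpha_t(1+Dd_{\max})\big)y_t+\alpha_t\hat\mu_t\Theta(b_{t_1}).
\]
As $\alpha_t\to0$, late blocks satisfy $\max Z_{t_2}\le\varphi(b_{t_1})-c'\Theta(b_{t_1})$. The nonincreasing sequence $b_t$ must therefore tend to $b$. The minimum is treated in the same way, so eventually $V_t\in\cK$.

Now take $\Phi=G[V]\nabla\Psi$. Once $V_t\in\cK$, Taylor's theorem and Eq.~\eqref{eq:mean} give
\begin{equation}\label{eq:rec}
\Psi_{t+1}\le(1-cm_{\min}\alpha_t)\Psi_t+\epsilon_t,\qquad
\epsilon_t=\alpha_t\Phi(V_t)\cdot(\hat\mu_t-\nu_{V_t})+C'\alpha_t^2 .
\end{equation}
The series $\sum\epsilon_t$ converges almost surely. Applying~\eqref{eq:fact} to $x_t=\Psi_t+\sum_{j\ge t}\epsilon_j$ gives $\Psi_t\to0$, which proves~(a).

For~(b), Eq.~\eqref{eq:rec} holds from $t=0$. By Eq.~\eqref{eq:poisson}, $x_t=E[\Psi_t+\alpha R_t]$ satisfies $x_{t+1}\le(1-cm_{\min}\alpha)x_t+C'\alpha^2$. Iterating this inequality and using Eq.~\eqref{eq:equiv} proves~(b).
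\end{proof}

\section{Proof of the sustained oscillation}\label{app:osc}

\subsection{Reduction to a planar system}

The number of neighbors that a vertex has in each class depends only on its own class. Hence $\cP$ and $\cT$ preserve states that are constant on each class. By Proposition~\ref{prop:frozen}, so does $\mu\mapsto V[\mu]$. We work with such states throughout.

First set $\sigma=0$, so that $G[V]=(r-Z)/2$. Write the total masses of $\cS_1,\cS_2,\cS_3$ as
\[
x/n^2,\qquad y/n^2,\qquad z=1-(x+y)/n^2 .
\]
Let $u_1,u_2,u_3\in[0,3\log n]$ be the values of $V[\mu]$ on the three classes. With the parameters~\eqref{eq:example}, the equation $\cT=0$ is equivalent to
\begin{subequations}\label{eq:cue}
\begin{align}
x(8-u_1)-yu_2&=n^{-1/2}(u_1-u_3),\label{eq:cue1}\\
u_1-u_2&=n^{-1/2}yu_2,\label{eq:cue2}\\
z(3\log n-u_3)&=n^{-5/2}(u_3-u_1).\label{eq:cue3}
\end{align}
\end{subequations}
These are obtained by summing $\cT$ over $\cS_1\cup\cS_2$, over $\cS_2$, and over $\cS_3$. Put $v=u_3-3\log n$. The vector field $F(\mu)=\cP[V[\mu],\mu]$ becomes
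\begin{gather}
\dot x=\sqrt n\,J_1-J_2,\qquad \dot y=J_2,\label{eq:planar}\\
J_1=ze^{(u_1-v)/2}-\frac{n}{n+1}xe^{(v-u_1)/2},\qquad
J_2=\frac n{n+1}xe^{(u_2-u_1)/2}-ye^{(u_1-u_2)/2}.\notag
\end{gather}
These equations do not involve $k$.

\begin{lemma}\label{lem:source}
As $n\to\infty$, all equilibria of Eq.~\eqref{eq:planar} tend to $(e^4,e^4)$. For large $n$, both eigenvalues of the Jacobian at every equilibrium have positive real part.
\end{lemma}

\begin{proof}
At an equilibrium $\mu=\mu_V$, so the three masses are in the ratio
\begin{equation}\label{eq:ratio}
(n+1)e^{u_1}:ne^{u_2}:e^{u_3}.
\end{equation}
Equation~\eqref{eq:cue2} gives $u_2\le u_1$. Since $e^{u_3-u_1}\le n^3$, we obtain $n^2/x\le2+n^2$, so $x\ge\frac12$. Equation~\eqref{eq:cue1} then gives $u_1\le9$ for large $n$. Hence $1/z=O(n)$, and Eq.~\eqref{eq:cue3} gives $v\to0$.

Returning to Eq.~\eqref{eq:ratio}, we find $x=e^{u_1}+o(1)$ and $y=e^{u_2}+o(1)$. Now Eq.~\eqref{eq:cue2} gives $u_1-u_2\to0$, and Eq.~\eqref{eq:cue1} gives $u_1\to4$. All these estimates are uniform over the equilibria, so the first claim follows.

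Equations~\eqref{eq:cue} form a linear system for $(u_1,u_2,v)$. Near $(x,y)=(e^4,e^4)$, its coefficients converge in $C^1$ to those of an invertible system, whose solution is $u_1=u_2=u:=8x/(x+y)$ and $v=0$. Thus, in $C^1$,
\[
J_1\to e^{u/2}-xe^{-u/2},\qquad J_2\to x-y .
\]
At $(e^4,e^4)$ we have $u=4$ and $\nabla u=2e^{-4}(1,-1)$. The limiting gradients are therefore $\nabla J_1=e^{-2}(1,-2)$ and $\nabla J_2=(1,-1)$. At every equilibrium, the trace and the determinant of the Jacobian of Eq.~\eqref{eq:planar} are consequently both of the form $\sqrt n\,(e^{-2}+o(1))$. Both are positive for large $n$.
\end{proof}

\subsection{Nonconvergence of the iteration}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
Fix $n$ large and $k\ge2$. We have $[a_0,b_0]=[0,3\log n]$ and $Dd_{\max}\le\frac12$, so the steps are admissible for small $\varepsilon^p$. By Proposition~\ref{prop:bound}, the iterates satisfy $\mu_t\ge\delta:=\delta(q)/|\cS|$.

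\emph{Verification of the hypotheses.} For every $\sigma$, $V[\mu]$ takes values in $[0,3\log n]$. The jump rates of the differential equation in~(H2) thus obey the bounds used in Proposition~\ref{prop:bound}. The same argument, with time blocks of length $1/\varepsilon^p$, gives $\mu\ge\delta$ along its solution. This solution is constant on each class, and each class has at least two vertices. Hence $\mu(s)\le\frac12\le1-Dd_{\max}$, which proves~(H2). Since $\delta$ does not depend on $\varepsilon^p$ or $\sigma$, (H3) holds for small $\varepsilon^p$.

\emph{Tracking of the planar field.} Let $V^0[\mu]$ and $F$ denote the frozen cue and the vector field at $\sigma=0$. Put $e_t=\|V_t-V^0[\mu_t]\|_\infty$. Changing $\sigma$ from zero changes $\cB$ by at most $C'\sigma$ on $\cK$. Proposition~\ref{prop:frozen} therefore gives $e_{t+1}\le(1-c'\alpha_t)e_t+C'(\sigma\alpha_t+\tau_t)$. It follows that
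\begin{equation}\label{eq:track}
\mu_{t+1}=\mu_t+\tau_t\big(F(\mu_t)+E_t\big),\qquad
|E_t|\le C'\Big(\prod_{j<t}(1-c'\alpha_j)+\sigma+\varepsilon^p\sup_j\frac{\rho_j}{\alpha_j}\Big),
\end{equation}
with constants independent of $\varepsilon^p$ and $\sigma$.

\emph{Avoidance of the equilibria.} Let $\Sigma$ be the compact set of distributions $\mu\ge\delta$ that are constant on each class. By Lemma~\ref{lem:source}, the zeros of $F$ in $\Sigma$ are nondegenerate and hence finite in number. None equals $\mu_0$, for which $y=n^3/(n+2)$.

Lyapunov's matrix equation provides a positive definite quadratic form $q_i$ centered at the $i$th zero, with $\nabla q_i\cdot F>0$ in a punctured neighborhood of that zero. Choose $\ell>0$ so small that, for all $i$, this inequality holds on $\{0<q_i\le2\ell\}$ and $q_i(\mu_0)>2\ell$. On
\[
\Sigma'=\{\mu\in\Sigma:q_i(\mu)\ge\ell\text{ for all }i\},
\]
we have $|F|\ge f_0$ for some $f_0>0$. Choose $0<\epsilon<f_0/2$ so that $\nabla q_i\cdot(F+E)\ge0$ whenever $\ell\le q_i\le2\ell$ and $|E|\le\epsilon$.

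By Eq.~\eqref{eq:track}, there is $t_0$ such that $|E_t|\le\epsilon$ for all $t\ge t_0$ and all sufficiently small $\varepsilon^p,\sigma$. Decrease $\varepsilon^p$ further, so that $\mu_{t_0}\in\Sigma'$ and no single step changes any $q_i$ by more than $\ell$. For $t\ge t_0$, a step from $\{q_i>2\ell\}$ ends in $\{q_i\ge\ell\}$. A step from $\{\ell\le q_i\le2\ell\}$ does not decrease $q_i$, by convexity. Hence $\mu_t\in\Sigma'$ for all $t\ge t_0$.

Suppose that $\mu_t\to\mu_\infty$. Then $|F(\mu_\infty)|\ge f_0$. By Eq.~\eqref{eq:track}, the component of $\mu_{t+1}-\mu_t$ in the direction of $F(\mu_\infty)$ eventually exceeds $f_0\tau_t/4$. Since $\sum\tau_t=\infty$, this contradicts convergence.
\end{proof}

By Lemma~\ref{lem:source} and the Poincar\'e--Bendixson theorem, every nonconstant solution of Eq.~\eqref{eq:planar} approaches a periodic orbit.

Nonconvergence also occurs for arbitrarily large $\kappa$ with the same $\gamma$ and $M$. Take an odd $j\ge3$ and $k>j(n+1)$. Start from $k$ disjoint stars, each with its center in $\cS_1$, $n$ leaves in $\cS_2$, and one leaf in $\cS_3$. Inside the three classes, add connected circulant graphs of degrees $(j-1)(n+1)$, $j-1$ and $j-1$. With $D=n^{-5/2}/(2k)$, Eqs.~\eqref{eq:cue} are unchanged, $F$ is divided by $j$, and $Dd_{\max}\le\frac12$. The proof above therefore applies, now with $\kappa=j(n+1)n^{-5/2}$.

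\end{document}
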